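\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\title{A One-Step Proof of the Simplex Theorem\\ for Balanced Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On long-tailed data, contrastive losses tend to crowd the rare classes together. Balanced contrastive learning (BCL), due to Zhu et al., was designed to prevent this. Its main theorem gives a lower bound on the loss, attained exactly when the classes collapse to the vertices of a regular simplex. Jeong, Sohn and Lee recently showed that the theorem is false if the anchor losses are simply added, and true if they are normalized by class size. Their proof reduces the loss to a nonlinear function of the class means and then minimizes that function. In this paper we give a proof that needs neither stage. One application of Jensen's inequality bounds the loss of a single anchor by a constant plus an inner product, and these inner products add up to a square. The same application determines the equality case. The proof works for all class sizes, temperatures and dimensions. It also proves the unnormalized statement wherever that statement is true for the standard batching schemes, and it extends to the loss with class prototypes.
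\end{abstract}

\section{Introduction}

Supervised contrastive learning~\cite{scl} is widely used to train visual representations. When all classes have the same size, its optimum is known: each class shrinks to a point, and the points form a regular simplex~\cite{graf}. Unequal class sizes can destroy this symmetry~\cite{kini}. To restore it, Zhu et al.~\cite{bcl} introduced BCL, which averages the denominator of the contrastive loss within each class and places every class in every batch. For $K$ classes and unit features, their Theorem~3 states that
\begin{equation}\label{eq:claim}
\cL_{BCL}(Z;Y)\ \ge\ |\cD|\log\Big(1+(K-1)\exp\Big(-\frac{K}{K-1}\Big)\Big),
\end{equation}
with equality exactly when the classes collapse to a regular simplex.

The statement needs care. It mentions a neglected normalization term, which it does not define, and its proof works with the plain sum of the anchor losses. \emph{For the plain sum on imbalanced data with $K\ge3$, the statement is false}, so no proof of that reading can be given. It is true for every degree of imbalance once the anchors of each class receive the same total weight. Both facts are due to Jeong, Sohn and Lee~\cite{jeong}. This normalized statement, with the constant and the equality case of \eqref{eq:claim}, is the theorem we prove.

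Our argument looks at one anchor at a time. Let $\ell$ be the logarithm in \eqref{eq:claim}, and let $s$ be the sum of the class means of a batch. We show that the loss of an anchor $z_i$ satisfies
\[
\cL_i\ \ge\ \ell+\gamma\, z_i\cdot s,
\]
where $\gamma>0$ does not depend on the class sizes. Averaging within each class and adding over the classes turns $z_i\cdot s$ into $\|s\|^2$, and the bound follows.

This paper makes three contributions:
\begin{itemize}
\item We prove the normalized theorem, including its equality case, with a single use of convexity and no auxiliary optimization problem (Theorems~\ref{thm:anchor} and~\ref{thm:main}).
\item We determine exactly when the bound holds for the plain sum, both for batches that partition the data and for permutation-invariant families of batches (Theorem~\ref{thm:sum}).
\item We extend the proof to the loss with prototypes, which is the form used in training (Theorem~\ref{thm:proto}).
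\end{itemize}

\section{Related Work}

\noindent\textbf{Neural Collapse}\quad
Papyan, Han and Donoho~\cite{papyan} observed collapse to a simplex in trained classifiers. Lu and Steinerberger~\cite{lu} proved that the simplex is optimal when there is one unit vector per class. Our last step, in which inner products with a sum of vectors add up to a square, appears in their proof. Fang et al.~\cite{fang} linearize softmax losses by a weighted Jensen inequality whose weights are tuned to the optimum, a form of the Gibbs variational principle. We borrow this device too. What we add is a choice of weights and centering, made at the level of individual samples, that removes the class sizes and identifies the optimum in one application.

\medskip
\noindent\textbf{Supervised Contrastive Learning}\quad
Graf et al.~\cite{graf} proved the simplex theorem for the supervised contrastive loss on balanced data, summed over all batches of a given size. Jiang et al.~\cite{jiang} gave a compact proof for losses with independently sampled negatives and equiprobable classes. Nguyen et al.~\cite{nguyen} studied the optimal geometry of general contrastive losses under imbalance. Kini et al.~\cite{kini} related the uniqueness of the optimal geometry to the connectivity of the batches, and our linking condition below follows their idea.

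\medskip
\noindent\textbf{Contrastive Learning for Long-tailed Recognition}\quad
The closest work is that of Jeong et al.~\cite{jeong}. Their Theorem~2 shows that the simplex does not minimize the plain BCL loss on a long-tailed batch. Their Theorem~3 is our Theorem~\ref{thm:main} for one batch at temperature $1$, and they call the normalized loss FBCL. Li et al.~\cite{li} obtain the same geometry for a normalized loss in which the anchor is one of its own positives. We claim neither the failure of the plain sum nor the repair as new. Section~\ref{sec:compare} compares the proofs.

\section{Method}

\subsection{Preliminaries}

Let $Z=(z_1,\dots,z_N)$ be unit vectors in $\mathbb{R}^h$ with labels $Y=(y_1,\dots,y_N)\in[K]^N$, where $K\ge2$. Fix a temperature $\tau>0$; the theorem in~\cite{bcl} has $\tau=1$. We use the constants
\[
\kappa=\frac{K}{K-1},\qquad \lambda=e^{-\kappa/\tau},\qquad S=1+(K-1)\lambda,\qquad \ell=\log S,\qquad \gamma=\frac{\lambda}{\tau S}.
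\]

\noindent\textbf{Batches.}
Let $\cB$ be a family of subsets of $[N]$ that covers $[N]$, and let $B_y$ be the part of $B\in\cB$ with label $y$. Every class is present in every batch, and $|B_y|\ge2$. The latter is automatic with two augmented views. It cannot be omitted, because~\cite{bcl} gives zero loss to a class with one sample. We put $|\cD|=\sum_{B\in\cB}|B|$, which is $N$ when the batches partition the data. For a given batch, write
\[
\mu_q=\frac1{|B_q|}\sum_{k\in B_q}z_k,\qquad s=\sum_{q\in[K]}\mu_q .
\]
We call $\cB$ \emph{linked} if any two samples of a class are joined by a chain of samples of that class in which consecutive members share a batch. The full batch $\cB=\{[N]\}$ is an example.

\medskip
\noindent\textbf{Balanced contrastive loss.}
For an anchor $i\in B_y$, put $A_y=B_y\setminus\{i\}$ and $A_q=B_q$ for $q\ne y$. Its loss is~\cite{bcl}
\begin{equation}\label{eq:loss}
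\cL_i^B=-\frac1{|A_y|}\sum_{p\in A_y}\log\frac{\exp(z_i\cdot z_p/\tau)}{\sum_{q\in[K]}\frac1{|A_q|}\sum_{k\in A_q}\exp(z_i\cdot z_k/\tau)} .
\end{equation}
The plain and the normalized overall losses are
\[
\cL_{\rm sum}=\sum_{B\in\cB}\sum_{y\in[K]}\sum_{i\in B_y}\cL_i^B,
\qquad
\cL_{\rm norm}=\sum_{B\in\cB}\frac{|B|}{K}\sum_{y\in[K]}\frac1{|B_y|}\sum_{i\in B_y}\cL_i^B .
\]
Both have total weight $|\cD|$, and they coincide when each batch has equal class sizes.

\medskip
\noindent\textbf{Regular simplex.}
Unit vectors $\zeta_1,\dots,\zeta_K$ form a regular simplex if they sum to zero and all distinct pairs have the same inner product $d$. Given a common inner product, $\|\sum_y\zeta_y\|^2=K+K(K-1)d$, so the sum vanishes exactly when $d=-1/(K-1)$. Such vectors exist if and only if $K\le h+1$. Hence a batch is collapsed to a regular simplex exactly when all its pairs $i,k$ satisfy
\begin{equation}\label{eq:gram}
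z_i\cdot z_k=\begin{cases}1,& y_i=y_k,\\ -1/(K-1),& y_i\neq y_k.\end{cases}
\end{equation}

\subsection{Analysis}

\noindent\textbf{Drawback of the original argument.}\quad
Step (Q6) of the proof in~\cite{bcl} asserts that $\cL_i^B\ge\ell$ for each anchor once the classes have collapsed. However, one class can go below $\ell$ at the expense of the others. Take $K=3$, $\tau=1$ and a single batch with class sizes $20,2,2$. Place the large class at a unit vector $u$ and both small classes at $-u$. Then
\[
\cL_{\rm sum}=20\log(1+2e^{-2})+4\log(2+e^{-2})<7.83,
\qquad
|\cD|\,\ell=24\log(1+2e^{-3/2})>8.85 .
\]

\noindent\textbf{Solution.}\quad
The assertion about a single anchor becomes true when a linear term is added to it.

\begin{theorem}\label{thm:anchor}
For every batch $B$ and every anchor $i\in B_y$,
\begin{equation}\label{eq:anchor}
\cL_i^B\ \ge\ \ell+\gamma\Big(1+\sum_{q\ne y}z_i\cdot\mu_q\Big).
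\end{equation}
Equality holds if and only if \eqref{eq:gram} holds for this $i$ and all $k\in B$. In that case $\cL_i^B=\ell$.
\end{theorem}
\noindent\textit{Proof.} Given in Section~\ref{sec:proof} of the Supplementary Material.

\medskip
Since $z_i\cdot\mu_y\le1$, the bracket is at least $z_i\cdot s$. This may be negative for one anchor, but its class averages add up to $\|s\|^2$. The main theorem follows.

\begin{theorem}\label{thm:main}
For all class sizes, all $\tau>0$ and all $h$,
\begin{equation}\label{eq:main}
\cL_{\rm norm}\ \ge\ |\cD|\,\ell=|\cD|\log\Big(1+(K-1)\exp\Big(-\frac{K}{(K-1)\tau}\Big)\Big).
\end{equation}
Equality holds if and only if every batch is collapsed to a regular simplex. If $\cB$ is linked, this is equivalent to the existence of $\zeta_1,\dots,\zeta_K\in\mathbb{R}^h$ such that
\begin{enumerate}
\item[(1)] $z_n=\zeta_{y_n}$ for all $n\in[N]$;
\item[(2)] $\zeta_1,\dots,\zeta_K$ form a regular simplex.
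\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} Given in Section~\ref{sec:proof} of the Supplementary Material.

\medskip
Some linking hypothesis is needed for (1), since disjoint batches can be rotated independently without changing the loss.

\subsection{Balanced Contrastive Learning}

\noindent\textbf{Class-averaging without normalization}\quad
Theorem~\ref{thm:anchor} does not depend on how the anchors are weighted, so it also applies to $\cL_{\rm sum}$. Let $W_y=\sum_{B\in\cB}|B_y|$ be the number of anchor terms of class $y$. Call $\cB$ \emph{symmetric} if every label-preserving permutation of $[N]$ maps $\cB$ to itself. Examples are the full batch and the family of all batches of a given size with at least two samples per class. A symmetric family is linked, because any two samples of a class can be permuted into a given batch.

\begin{theorem}\label{thm:sum}
Let $K\le h+1$.
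\begin{enumerate}
\item[(a)] Suppose that $K=2$, or that $\cB$ is symmetric and $W_1=\dots=W_K$. Then Theorem~\ref{thm:main} holds with $\cL_{\rm sum}$ in place of $\cL_{\rm norm}$.
\item[(b)] If $K\ge3$ and the $W_y$ are not all equal, then $\cL_{\rm sum}<|\cD|\,\ell$ for some $Z$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} Given in Section~\ref{sec:sum} of the Supplementary Material.

\medskip
For symmetric families, then, the plain-sum statement is true exactly when $K=2$ or the $W_y$ are equal. Individual batches may still be imbalanced. If instead the batches partition the data, they share no variables, and we can apply Theorem~\ref{thm:sum} to each one separately. The bound then holds exactly when $K=2$ or every batch has equal class sizes.

\medskip
\noindent\textbf{Class-complement}\quad
In training, BCL adds a unit prototype $z_{c_y}$ to each class. Prototypes act as positives and negatives, but not as anchors. The loss of $i\in B$ is therefore $\cL_i^{B'}$, where $B'=B\cup\{c_1,\dots,c_K\}$. In this setting one sample per class is enough.

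\begin{theorem}\label{thm:proto}
If $|B_y|\ge1$ for all $y$, then for any unit prototypes
\[
\frac1K\sum_{y\in[K]}\frac1{|B_y|}\sum_{i\in B_y}\cL_i^{B'}\ \ge\ \ell .
\]
Equality holds if and only if every sample of $B$ equals its prototype and the prototypes form a regular simplex.
\end{theorem}
\noindent\textit{Proof.} Given in Section~\ref{sec:more} of the Supplementary Material.

\section{Comparison}\label{sec:compare}

\noindent\textbf{Proofs for BCL}\quad
The argument in~\cite{bcl} uses Jensen's inequality four times, tracks six equality conditions, and ends by appealing to the balanced theorem of~\cite{graf}. The correct proof in~\cite{jeong}, as outlined in the main text of that paper, has two stages. An anchor-wise lemma and a class-wise lemma, following~\cite{graf}, first bound the loss by
\[
\frac1K\sum_{y}\log\Big(1+e^{-1}\sum_{q\ne y}\exp(\mu_y\cdot\mu_q)\Big),
\]
with collapse as the equality condition. This function of the means is then minimized, which gives the simplex. Our proof never forms this function. It has two equality conditions, both about a single anchor, and together they give collapse and the simplex.

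\medskip
\noindent\textbf{Short proofs for related losses}\quad
The proof of Theorem~2 in~\cite{lu} treats only the second stage above, and only for unit means. It takes two applications of Jensen's inequality, followed by a computation that recovers the common inner product. The proof in~\cite{jiang} takes one multivariate application, but its loss has no class averages inside the logarithm, and removing those from \eqref{eq:loss} is a further convexity step. Our proof uses one scalar application for the whole theorem, and the value $-1/(K-1)$ is read directly from its equality case.

\section{Conclusion}

The simplex theorem for class-normalized BCL follows from an affine lower bound on the loss of one anchor. With equal class weights, the linear terms of these bounds add up to a square. With unequal weights they need not, and for three or more classes the plain-sum statement fails. The same bound handles the valid cases of the plain sum under standard batching, as well as the loss with prototypes. We have not classified overlapping, non-symmetric batch families for the plain sum, nor treated batches in which a class is represented by its prototype alone.

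\appendix
\begin{center}
\textbf{\Large Supplementary Material}
\end{center}

\section{Proof of Theorem~\ref{thm:anchor} and Theorem~\ref{thm:main}}\label{sec:proof}

This section contains the whole proof of the main theorem. We use Jensen's inequality in the following form: if the weights $\pi_k>0$ sum to $1$, then $\log\sum_k\pi_ke^{t_k}\ge\sum_k\pi_kt_k$, with equality if and only if all $t_k$ are equal.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:anchor}}\quad
Let $a=\frac1{|A_y|}\sum_{p\in A_y}z_i\cdot z_p\le1$. Then \eqref{eq:loss} reads
\[
\cL_i^B=\log\sum_{q\in[K]}\frac1{|A_q|}\sum_{k\in A_q}e^{(z_i\cdot z_k-a)/\tau}.
\]
We weight each term by its share of this sum at the simplex. For $k\in A_q$, put
\[
(\pi_k,\ t_k)=
\begin{cases}
\Big(\dfrac{1}{S|A_q|},\ \dfrac{z_i\cdot z_k-a}{\tau}\Big),& q=y,\\[3mm]
\Big(\dfrac{\lambda}{S|A_q|},\ \dfrac{z_i\cdot z_k-a+\kappa}{\tau}\Big),& q\ne y.
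\end{cases}
\]
The $\pi_k$ sum to $1$, and the $t_k$ with $k\in A_y$ sum to $0$. Using $\lambda e^{\kappa/\tau}=1$ and $(K-1)(\kappa-1)=1$, we get
\begin{equation}\label{eq:chain}
\cL_i^B-\ell=\log\sum_k\pi_ke^{t_k}
\overset{(Q1)}{\ge}\sum_k\pi_kt_k
=\gamma\sum_{q\ne y}(z_i\cdot\mu_q-a+\kappa)
\overset{(Q2)}{\ge}\gamma\Big(1+\sum_{q\ne y}z_i\cdot\mu_q\Big).
\end{equation}
The two steps are tight under exactly these conditions:
\begin{enumerate}
\item[(Q1)] All $t_k$ are equal.
\item[(Q2)] $a=1$, that is, $z_i\cdot z_p=1$ for every $p\in A_y$.
\end{enumerate}
Under (Q2) the positives have $t_p=0$. Condition (Q1) then says that $t_k=0$ for every negative, that is, $z_i\cdot z_k=1-\kappa=-1/(K-1)$. So the two conditions together are \eqref{eq:gram} for the anchor $i$, and they give $\cL_i^B=\ell$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}}\quad
Since $1\ge z_i\cdot\mu_y$, Theorem~\ref{thm:anchor} gives $\cL_i^B\ge\ell+\gamma\,z_i\cdot s$. Therefore
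\[
\sum_{y}\frac1{|B_y|}\sum_{i\in B_y}\cL_i^B\ \ge\ K\ell+\gamma\sum_y\mu_y\cdot s\ =\ K\ell+\gamma\|s\|^2\ \ge\ K\ell .
\]
Multiplying by $|B|/K$ and summing over the batches proves \eqref{eq:main}. Equality forces \eqref{eq:anchor} to be tight for every anchor, so every batch satisfies \eqref{eq:gram}. Conversely, \eqref{eq:gram} makes every $\cL_i^B$ equal to $\ell$.

If every batch satisfies \eqref{eq:gram}, then samples of a class that share a batch coincide. For linked $\cB$ this gives (1), and any one batch gives (2). Conversely, (1) and (2) imply \eqref{eq:gram}. \qed

\section{Proof of Theorem~\ref{thm:sum}}\label{sec:sum}

\noindent\textbf{Part (a)}\quad
Summing \eqref{eq:anchor} gives $\cL_{\rm sum}\ge|\cD|\,\ell+\gamma R$, where $R$ is the sum of the brackets over all batches and anchors. It suffices to show that $R\ge0$. Equality in the bound then forces \eqref{eq:anchor} to be tight for every anchor, and the proof ends as above.

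For $K=2$, each bracket is $1+z_i\cdot\mu_q\ge0$. Now let $\cB$ be symmetric with every $W_y$ equal to $W$, and let $m_y$ be the mean of class $y$ over the whole dataset. Fix $q\ne y$ and consider
\[
\sum_{B\in\cB}\ \sum_{i\in B_y}\frac1{|B_q|}\sum_{k\in B_q}z_i\cdot z_k .
\]
By symmetry, all pairs $(i,k)$ with labels $(y,q)$ have the same coefficient in this sum. The coefficients add up to $\sum_B|B_y|=W$, so the sum equals $W\,m_y\cdot m_q$. Since $\|m_y\|\le1$,
\[
R=W\sum_y\Big(1+\sum_{q\ne y}m_y\cdot m_q\Big)\ \ge\ W\Big\|\sum_y m_y\Big\|^2\ \ge\ 0 .
\]

\noindent\textbf{Part (b)}\quad
This is the obstruction found in~\cite{jeong}, written as an explicit descent direction. If $z_n=\zeta_{y_n}$ for all $n$, then
\[
\cL_{\rm sum}=\sum_yW_y\log\Big(1+\sum_{q\ne y}e^{(\zeta_y\cdot\zeta_q-1)/\tau}\Big).
\]
At a regular simplex this equals $|\cD|\,\ell$, and its derivative with respect to the inner product of the pair $\{y,q\}$ is $\gamma(W_y+W_q)$. Relabel the classes so that $W_1>W_2$. The vector $\zeta_2-\zeta_1$ is orthogonal to $\zeta_3$, so we may move $\zeta_3$ along the sphere with this initial velocity. Then $\zeta_3\cdot\zeta_2$ has derivative $\kappa$, $\zeta_3\cdot\zeta_1$ has derivative $-\kappa$, and all other inner products have derivative $0$. The loss has derivative $\gamma\kappa(W_2-W_1)<0$, so it falls below $|\cD|\,\ell$. \qed

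\section{More Results}\label{sec:more}

\subsection{Proof of Theorem~\ref{thm:proto}}
Let $\mu_y$ and $s$ refer to the enlarged batch $B'$. Let $\nu_y$ be the mean over $B_y$ alone, and put $r=\sum_y\nu_y$ and $\delta=\sum_y(1-\nu_y\cdot\mu_y)\ge0$. For $i\in B_y$, the number $z_i\cdot\mu_y$ is a convex combination of $a$ and $1$, so $a\le z_i\cdot\mu_y$. Using this in place of (Q2) in \eqref{eq:chain} gives
\[
\cL_i^{B'}-\ell\ \ge\ \gamma\big(z_i\cdot s+K(1-z_i\cdot\mu_y)\big).
\]
By the Cauchy--Schwarz inequality and $\|\nu_y\|,\|\mu_y\|\le1$,
\[
-4\,r\cdot s\ \le\ \|r-s\|^2\ \le\ K\sum_y\|\nu_y-\mu_y\|^2\ \le\ 2K\delta .
\]
Hence
\[
\sum_y\frac1{|B_y|}\sum_{i\in B_y}\cL_i^{B'}-K\ell\ \ge\ \gamma(r\cdot s+K\delta)\ \ge\ \frac{\gamma K\delta}{2}\ \ge\ 0 .
\]
Equality forces $\delta=0$, and it forces (Q1) for every anchor. The number $\nu_y\cdot\mu_y$ is the average of $z_i\cdot z_k$ over $i\in B_y$ and $k\in B'_y$, so $\delta=0$ means that every sample equals its prototype. Thus (Q2) holds as well, and \eqref{eq:gram} follows. Conversely, \eqref{eq:gram} on $B'$ makes every anchor loss equal to $\ell$. \qed

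\subsection{Counting the Anchor as a Positive}
Section~\ref{sec:proof} never uses the fact that $i\notin A_y$. Theorems~\ref{thm:anchor} and~\ref{thm:main} therefore hold, with the same proofs, when $A_y=B_y$. This recovers the softmax case of the contrastive theorem of Li et al.~\cite{li}.

\end{document}
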